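# A Lyapunov Proof of Sensitivity Decay for Long-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Shin, Faulwasser, Zanon, and Zavala on temporal decomposition with overlap. For controllable linear quadratic problems, the influence of the boundary data on the primal-dual solution decays away from the boundary, uniformly in the horizon, so the decomposition scheme converges when the overlap is large. The proof uses one explicit function of the state and the adjoint that decreases at each step of the optimality conditions. Two scalar recursions for this function give exponential decay on every horizon. No Riccati equation, spectral splitting, or estimate of a horizon-dependent matrix is needed. We also prove the general convergence theorem for the scheme.

## I. Introduction

Long-horizon optimal control problems (OCPs) can be solved in parallel by covering the horizon with overlapping intervals and exchanging states and adjoints between them. Shin et al. [1] proposed such a scheme and proved two theorems about it. Their Theorem 1 derives convergence from a property called *asymptotic decay of sensitivity* (ADS). Their Theorem 2, which carries nearly all of the technical work, establishes ADS for linear quadratic (LQ) problems.

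In this work we prove both theorems, and we simplify the second. Our argument uses the indefinite function

$$V(x,\lambda)=|x|^2+2\gamma\,x^\top\lambda-3\|\lambda\|_\Gamma^2,$$

where $\gamma$ is a large constant and $\|\cdot\|_\Gamma$ is a norm supplied by controllability. Along the difference of two solutions, $V$ drops at each step by at least the squared size of that difference. It is bounded above in terms of $x$ alone and below in terms of $\lambda$ alone, and these two bounds match the two boundary conditions. Since all of this is checked on a single step, uniformity in the horizon is automatic.

Earlier proofs follow four routes, often in more general settings.

- **Banded matrices.** The proof in [1] builds a banded null-space basis, bounds the spectrum of the reduced Hessian uniformly, and imports a decay theorem for inverses of banded matrices. Later work [2]–[4] applies this strategy to the full KKT matrix.
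- **Riccati recursions.** The proofs in [5], [6] estimate the Riccati recursion and products of closed-loop matrices. Dual variables and terminal perturbations are treated by a further analysis in [7].
- **Operator bounds.** In continuous time, Grüne et al. [8] bound the solution operator of the optimality system uniformly in the horizon and then introduce exponential weights.
- **Spectral splitting.** The shortest earlier argument that we know is that of Trélat and Zuazua [9, Sec. 2.3], in continuous time with fixed endpoints. It proves hyperbolicity, shows that the stable and unstable subspaces are graphs, and matches the boundary conditions on sufficiently long horizons. The discrete-time version in [10] assumes an invertible state matrix in the LQ case.

The proof below replaces these steps with one inequality for a single time step. Short horizons and singular state matrices need no separate treatment, and one estimate covers both variables and both boundaries.

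The underlying ideas are classical. Monotonicity of $x^\top\lambda$ appears in Rockafellar [11] and is used in [9]. Indefinite Lyapunov functions are a standard test for exponential dichotomy [12], [13]. Stabilizing feedback is used to control the multipliers in [4], [8]. Correcting a degenerate Lyapunov function to make it strict is familiar from hypocoercivity [14]. Our contribution is the explicit function $V$ and the direct passage from its one-sided bounds to ADS.

Section II describes the problem and the scheme. Section III derives convergence from ADS. Section IV contains the new proof, and Section V works out a scalar example.

## II. Basic Definitions and Setting

Let $\mathbb I_{M:N}:=\mathbb Z\cap[M,N]$, and let $|\cdot|$ denote the Euclidean norm and its induced matrix norm. For positive integers $M<N$ and vectors $\bar x,\bar\lambda\in\mathbb R^{n_x}$, problem $\mathcal P_{M:N}(\bar x,\bar\lambda)$ is

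$$
\begin{aligned}
\min_{x,u}\quad&\sum_{i=M}^{N-1}\ell(x_i,u_i)+\bar\lambda^\top x_N\\
\text{s.t.}\quad&x_M=\bar x,\quad x_{i+1}=f(x_i,u_i),\quad g(x_i,u_i)\le0,\quad i\in\mathbb I_{M:N-1},
\end{aligned}\tag{1}
$$

with $x_i\in\mathbb R^{n_x}$ and $u_i\in\mathbb R^{n_u}$. Put $H_i:=\ell+\lambda_{i+1}^\top f+\mu_i^\top g$. The KKT conditions consist of the boundary conditions $x_M=\bar x$, $\lambda_N=\bar\lambda$ and, for $i\in\mathbb I_{M:N-1}$, the stage conditions

$$
\begin{gathered}
x_{i+1}=f(x_i,u_i),\qquad \lambda_i=\nabla_xH_i(x_i,u_i),\qquad 0=\nabla_uH_i(x_i,u_i),\\
\mu_i\ge0,\qquad g(x_i,u_i)\le0,\qquad \mu_i^\top g(x_i,u_i)=0.
\end{gathered}\tag{2}
$$

A *primal-dual solution* means a KKT point, which is how the term is used in the proof of [1, Lemma 1]. For the LQ problems of Section IV, these are exactly the minimizers with their multipliers. We record only the pairs $z_i:=(x_i,\lambda_i)$.

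The scheme of [1] partitions $\mathbb I_{M:N}$ into intervals $\mathbb I_{M_k:N_k}$, $k\in\mathbb I_{1:K}$. For an integer overlap $\omega\ge1$, set

$$M_k^\omega:=\max(M_k-\omega,M),\qquad N_k^\omega:=\min(N_k+\omega,N).$$

To solve $\mathcal P_{M:N}(\bar x,\bar\lambda)$, one starts from a guess $z^{(0)}$ with $x^{(0)}_M=\bar x$ and $\lambda^{(0)}_N=\bar\lambda$. The update, performed in parallel over $k$, is

$$
z^{(t+1)}_{M_k:N_k}:=\text{the solution of }\mathcal P_{M_k^\omega:N_k^\omega}\big(x^{(t)}_{M_k^\omega},\lambda^{(t)}_{N_k^\omega}\big)\text{ restricted to }\mathbb I_{M_k:N_k}.\tag{3}
$$

## III. Convergence Results

This section concerns the general problem (1). Its argument is essentially that of [1], which is already short.

**Assumption 1.** There are sets $X,\Lambda\subseteq\mathbb R^{n_x}$ such that, for all $M<N$ and $(\bar x,\bar\lambda)\in X\times\Lambda$, problem $\mathcal P_{M:N}(\bar x,\bar\lambda)$ has exactly one primal-dual solution, and all of its pairs $z_i$ lie in $X\times\Lambda$.

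**Lemma 1.** *Let Assumption 1 hold, and let $z^*_{M:N}$ be a solution with boundary data in $X\times\Lambda$. If $M\le a<b\le N$, then $z^*_{a:b}$ is the solution of $\mathcal P_{a:b}(x_a^*,\lambda_b^*)$.*

*Proof.* The restriction satisfies (2) and the boundary conditions of the smaller problem. Its boundary data lie in $X\times\Lambda$, so uniqueness applies. ∎

**Property 1 (ADS).** Assumption 1 holds, and there is a nonnegative sequence $\varepsilon_i\to0$ such that, for all $M<N$, any two solutions $z^*_{M:N}$ and $\tilde z_{M:N}$ with boundary data in $X\times\Lambda$ satisfy

$$
\|z_i^*-\tilde z_i\|_\infty\le\varepsilon_{i-M}\|x_M^*-\tilde x_M\|_\infty+\varepsilon_{N-i}\|\lambda_N^*-\tilde\lambda_N\|_\infty,\qquad i\in\mathbb I_{M:N}.\tag{4}
$$

We take the sequence to be nonincreasing. This does not restrict the property, because $\varepsilon_i$ can be replaced by $\sup_{j\ge i}\varepsilon_j$.

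**Theorem 1 (Convergence).** *Let Property 1 hold, let every $z_i^{(0)}$ lie in $X\times\Lambda$, and let $z^*$ solve $\mathcal P_{M:N}(\bar x,\bar\lambda)$. Then the iterates (3) satisfy*

$$\|z^{(t)}-z^*\|_\infty\le(2\varepsilon_\omega)^t\,\|z^{(0)}-z^*\|_\infty.\tag{5}$$

*Proof.* By induction, every $z_i^{(t)}$ lies in $X\times\Lambda$, and $x_M^{(t)}=\bar x$, $\lambda_N^{(t)}=\bar\lambda$. Fix $k$ and $i\in\mathbb I_{M_k:N_k}$, and write $a=M_k^\omega$, $b=N_k^\omega$. Lemma 1 and (4) give

$$\|z_i^{(t+1)}-z_i^*\|_\infty\le\varepsilon_{i-a}\|x_a^{(t)}-x_a^*\|_\infty+\varepsilon_{b-i}\|\lambda_b^{(t)}-\lambda_b^*\|_\infty.$$

Either $a=M$ and the first term vanishes, or $i-a\ge\omega$. Either $b=N$ and the second term vanishes, or $b-i\ge\omega$. Each term is therefore at most $\varepsilon_\omega\|z^{(t)}-z^*\|_\infty$, and (5) follows. ∎

**Remark 1.** Monotonicity of $\varepsilon_i$ is used tacitly in [1], and (5) can fail without it. Take $\ell=u^2$ and $f=Ax$ with $A=\left[\begin{smallmatrix}0&4\\1/16&0\end{smallmatrix}\right]$. Then (4) holds with $\varepsilon_i=\|A^i\|_\infty\to0$, and $2\varepsilon_2=1/2$. Use zero boundary data, the intervals $\mathbb I_{1:3}$ and $\mathbb I_{4:6}$, and $\omega=2$. If the only nonzero part of the guess is $x_2^{(0)}=(0,1)$, then $x_5^{(1)}=(1,0)$, so the error is not halved.

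## IV. Linear Quadratic Problems

The following is Assumption 2 of [1], except that any number of inputs is allowed.

**Assumption 2.** In problem (1):

1. $\ell(x,u)=x^\top Qx-q^\top x+u^\top Ru$, with $Q$ and $R$ symmetric positive definite;
2. $f(x,u)=Ax+Bu+c$, with $(A,B)$ controllable;
3. the constraint $g\le0$ is absent.

**Theorem 2.** *Under Assumption 2, Assumption 1 holds with $X=\Lambda=\mathbb R^{n_x}$, and Property 1 holds with $\varepsilon_i=C\rho^i$. The constants $C>0$ and $\rho\in(0,1)$ depend only on $A,B,Q,R$.*

By (2), each step of the difference of two solutions satisfies

$$x_+=Ax+Bu,\qquad \lambda=A^\top\lambda_++2Qx,\qquad 0=B^\top\lambda_++2Ru.\tag{6}$$

Controllability enters only through the textbook existence of a deadbeat gain: there is a matrix $\Gamma$ such that $F:=A+B\Gamma$ satisfies $F^{n_x}=0$. To recall why, let $S_k$ be the subspace of states that can be steered to zero in $k$ steps, so that $\{0\}=S_0\subseteq\dots\subseteq S_{n_x}=\mathbb R^{n_x}$. Extend a basis along this chain. For each vector $v$ added at level $k$, choose $\Gamma v$ with $Av+B\Gamma v\in S_{k-1}$. Then $FS_k\subseteq S_{k-1}$.

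Define the norm $\|\lambda\|_\Gamma:=\sum_{k=0}^{n_x-1}2^k|(F^\top)^k\lambda|$ and the constant $\kappa:=\sum_{k=0}^{n_x-1}2^k|F^k|$. From the definition and a shift of the summation index,

$$|\lambda|\le\|\lambda\|_\Gamma\le\kappa|\lambda|,\qquad \|F^\top\lambda\|_\Gamma\le\tfrac12\|\lambda\|_\Gamma.\tag{7}$$

**Lemma 2.** *There are a function $V$ and a constant $L>1$, depending only on $A,B,Q,R$, such that*

$$-L\|\lambda\|_\Gamma^2\le V(x,\lambda)\le L|x|^2\tag{8}$$

*for all $x,\lambda$, and such that (6) implies*

$$V(x,\lambda)-V(x_+,\lambda_+)\ge|x|^2+\|\lambda\|_\Gamma^2+|x_+|^2+\|\lambda_+\|_\Gamma^2.\tag{9}$$

*Proof.* Substituting from (6) gives

$$
\begin{aligned}
D&:=x^\top\lambda-x_+^\top\lambda_+=2x^\top Qx+2u^\top Ru,\\
e&:=\lambda-F^\top\lambda_+=2Qx+2\Gamma^\top Ru.
\end{aligned}
$$

Thus $D$ is a positive definite quadratic form in $(x,u)$, while $x_+$ and $e$ are linear in $(x,u)$. Hence there is a constant $\gamma>0$ with

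$$\gamma D\ge|x_+|^2+4\|e\|_\Gamma^2.\tag{10}$$

By (7), $\|\lambda\|_\Gamma^2\le(\tfrac12\|\lambda_+\|_\Gamma+\|e\|_\Gamma)^2\le\tfrac12\|\lambda_+\|_\Gamma^2+2\|e\|_\Gamma^2$. Combining this with (10) yields

$$2\gamma D\ge2|x_+|^2+4\|\lambda\|_\Gamma^2-2\|\lambda_+\|_\Gamma^2.\tag{11}$$

Set

$$V(x,\lambda):=|x|^2+2\gamma\,x^\top\lambda-3\|\lambda\|_\Gamma^2,\qquad L:=\gamma^2+3.$$

Adding $|x|^2-|x_+|^2-3\|\lambda\|_\Gamma^2+3\|\lambda_+\|_\Gamma^2$ to both sides of (11) gives (9). The bounds (8) follow from

$$-|x|^2-\gamma^2\|\lambda\|_\Gamma^2\le2\gamma\,x^\top\lambda\le\gamma^2|x|^2+\|\lambda\|_\Gamma^2,$$

which holds by Young's inequality and $|\lambda|\le\|\lambda\|_\Gamma$. ∎

*Proof of Theorem 2.* Let $z_{M:N}$ and $u_{M:N-1}$ satisfy (6) at every step. Put $V_j:=V(z_j)$ and $\theta:=1-1/L\in(0,1)$. Whatever the signs of $V_j$ and $V_{j+1}$, (8) and (9) give

$$V_{j+1}\le V_j-|x_j|^2\le\theta V_j,\qquad -V_j\le-V_{j+1}-\|\lambda_{j+1}\|_\Gamma^2\le\theta\,(-V_{j+1}).$$

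Iterate the first inequality forward from $M$ and the second backward from $N$, and apply (8) at the two ends. For every $j\in\mathbb I_{M:N-1}$ we obtain

$$|z_j|^2+|z_{j+1}|^2\le V_j-V_{j+1}\le L\theta^{j-M}|x_M|^2+L\theta^{N-j-1}\|\lambda_N\|_\Gamma^2.$$

Every $i\in\mathbb I_{M:N}$ equals $j$ or $j+1$ for some such $j$, so

$$|z_i|^2\le L\theta^{i-M-1}|x_M|^2+L\theta^{N-i-1}\|\lambda_N\|_\Gamma^2.\tag{12}$$

In particular, $x_M=\lambda_N=0$ forces $z=0$, and then $u=0$ by (6). The KKT conditions are therefore a square linear system with trivial kernel, which proves Assumption 1.

Finally, apply (12) to the difference of two solutions and take square roots. Since $|v|\le\|v\|_\Gamma\le\kappa\sqrt{n_x}\,\|v\|_\infty$ on $\mathbb R^{n_x}$, we obtain (4) with

$$\varepsilon_i=\kappa\sqrt{n_xL}\;\theta^{(i-1)/2}.\qquad∎$$

By Theorems 1 and 2, the LQ scheme converges from every initial guess once $2C\rho^\omega<1$. The required overlap does not depend on the horizon or on the partition.

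**Remark 2 (Stabilizability suffices).** Suppose only that some $F=A+B\Gamma$ has spectral radius less than $\sigma<1$. Use the norm $\|\lambda\|_\Gamma:=\sum_{k\ge0}\sigma^{-k}|(F^\top)^k\lambda|$ and the corresponding $\kappa$. Then $\|\lambda\|_\Gamma^2\le\sigma\|\lambda_+\|_\Gamma^2+(1-\sigma)^{-1}\|e\|_\Gamma^2$. The same computation proves Lemma 2 if the $4$ in (10) is replaced by $(1-\sigma)^{-2}$, and the $3$ in $V$ and $L$ by $(1+\sigma)/(1-\sigma)$.

**Remark 3 (Nonquadratic costs).** Theorem 2 also holds for stage-dependent costs $\ell_i$ that are $\alpha$-strongly convex with $\beta$-Lipschitz gradients, with constants depending only on $A,B,\alpha,\beta$. In (6), the pair $(2Qx,2Ru)$ becomes the difference $(p,s)$ of the two cost gradients. Then

$$D=x^\top p+u^\top s\ge\alpha|(x,u)|^2,\qquad |e|=|p+\Gamma^\top s|\le\beta(1+|\Gamma|)\,|(x,u)|.$$

So (10) holds with a uniform $\gamma$, and (12) follows as before, as does uniqueness. A solution exists because the objective is strongly convex in the inputs once the states are eliminated.

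## V. An Example

Take $A=B=1$, $Q=R=\tfrac12$, and $\Gamma=-1$, so that $F=0$ and $\|\cdot\|_\Gamma=|\cdot|$. Equations (6) read $x_+=x+u$, $\lambda_+=-u$, and $\lambda=x-u$. Inequality (10) holds with $\gamma=8$, which gives $V=x^2+16x\lambda-3\lambda^2$. Inequality (9) becomes

$$13x^2+4xu+15u^2\ge3x^2+3u^2,$$

which can be checked directly.

Here the proof gives $\rho=\sqrt{66/67}$. The exact rate, obtained from $x_{i+1}-3x_i+x_{i-1}=0$, is $(3-\sqrt5)/2$. Our constants are thus explicit but conservative. The theorem of [1] asks only for a uniform sequence that tends to zero.

## VI. Conclusions

We have derived the sensitivity theorem of [1] from a one-step Lyapunov inequality and two scalar recursions, and we have deduced convergence of the decomposition scheme. The estimate is exponential and holds on every horizon. The same proof covers multiple inputs, stabilizable dynamics, and smooth strongly convex stage costs.
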